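# LABEL SHARING THROUGH OVERLAPPING EXPLANATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph can have several explanations, and having one in common is not a transitive relation. Guarantees for label sharing under noise assume that explanations partition the inputs. We show that no partition is needed. Let $d$ be the largest size of a set shattered by $\mathcal H$ in which no two inputs share an explanation, and let $\Delta$ measure how much label probabilities differ between inputs that do. From $O((d+\log(1/\delta))/\epsilon^2)$ labels we learn, with probability $1-\delta$, a classifier whose risk exceeds the best in $\mathcal H$ by at most $2\Delta+\epsilon$. The sample size does not depend on the number of explanations, and it is optimal for every class and every pattern of overlap. The coefficient 2 cannot be lowered. The learner moves each input to a representative chosen by random pivoting. For any bounded loss, the same step reduces learning with shared explanations to learning without them, using no extra labels. We also determine, up to universal constants, the minimax excess risk of every binary class on every separable metric space when the label probability is Lipschitz. It is the largest scale $s$ at which the class shatters $ms^2$ points that are $s$-separated.

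## 1 INTRODUCTION

A molecule with a nitro group and an aromatic amine has two reasons to be mutagenic. It resembles one family of molecules through the first group and another family through the second, although the two families need not resemble each other. The same happens whenever several explainers are applied to one dataset. More explanations create more opportunities to reuse a label. How many labels are needed when explanations overlap and each is only approximately sufficient?

Existing guarantees under noise exclude overlap. Zheng et al. (2024) require that a graph containing the explanation of another graph have that same explanation. Anonymous (2026) keeps the resulting partition, given by a key map $T$, and allows arbitrary noise within its classes. That work's learner, pooled ERM, has excess risk $3\Delta_T+O(\sqrt{\mathrm{VC}_T(\mathcal H)/m})$. Here $\Delta_T$ is the mean distance between the label probability of a graph and that of its class, and $\mathrm{VC}_T$ counts shattered graphs with distinct keys.

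We replace the partition by an arbitrary reflexive and symmetric relation. The goal remains to compete with the best hypothesis in $\mathcal H$, which may vary freely between related inputs.

The obvious reductions fail. Choosing one key per input can raise the dimension from one to infinity. Merging related inputs transitively lets small errors accumulate along chains. Mapping inputs to a fixed net changes the input distribution, and the best hypothesis may be wrong at exactly the net points.

A random net avoids all three failures. We pick a random input, assign its relatives to it, remove them, and repeat. This is the pivot procedure of correlation clustering (Ailon et al., 2008). The representatives are pairwise unrelated, and each input moves by at most one step. Moreover, $x$ is assigned to $x'$ exactly as often as $x'$ is assigned to $x$, so the input distribution is preserved on average. This gives three results.

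- For every relation, we obtain the optimal sample size and the optimal approximation coefficient, through a risk-dependent bound without logarithmic factors (Theorem 3.1 and Proposition 3.3).
- For every bounded loss, given unlabeled data, competing with $R^*_{\mathcal H}+2\Delta$ has exactly the same minimax value as learning from pairwise unrelated inputs (Theorem 3.4).
- For Lipschitz label probabilities, one formula gives the minimax excess risk of every binary class, with no doubling or compactness assumption (Theorem 4.1).

## 2 Overlapping Explanations and Approximate Sufficiency

Let $(X,Y)$ have law $P$, with $Y\in\{0,1\}$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. A score $q(x)\in[0,1]$ is the probability of predicting one. Its risk is $R(q)=\mathbb E\,\ell(q(X),Y)$, where $\ell(q,y)=y+(1-2y)q$. The class $\mathcal H$ contains at least two binary classifiers, and $R^*_{\mathcal H}=\inf_{h\in\mathcal H}R(h)$. Relations and learning rules are assumed measurable. The letter $C$ denotes universal constants, and information is in nats.

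**Sharing relations.** The learner can test a fixed reflexive and symmetric relation $\sim$ on inputs. For key maps $T_1,\dots,T_k$, put $x\sim x'$ if $T_j(x)=T_j(x')$ for some $j$. For a subgraph explainer $\Psi$, put $x\sim x'$ if $\Psi(x)\subseteq x'$ or $\Psi(x')\subseteq x$. No compatibility condition is imposed.

**Sufficiency.** A *radius* is a measurable function $r$ with values in $[0,1]$ such that

$$|\eta(x)-\eta(x')|\le r(x)+r(x')\qquad\text{whenever }x\sim x'.\tag{1}$$

Define $\Delta=\inf_r\mathbb E\,r(X)$. Null sets do not matter, since they can be given radius one.

If each explanation has a reference probability, the largest distance from $\eta(x)$ to the references of its explanations is a radius. For key maps, take $r(x)=\max_j|\eta(x)-\mathbb P(Y=1\mid T_j=T_j(x))|$. If $I(Y;X\mid T_j)\le\kappa_j$, Pinsker's inequality gives

$$\Delta^2\le\mathbb E\,r(X)^2\le\kappa/2,\qquad\kappa=\kappa_1+\dots+\kappa_k.\tag{2}$$

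For a single map, $\Delta\le\Delta_T$.

**Complexity.** A set is *independent* if no two distinct members are related. Let $d\ge1$ be the largest size of an independent set shattered by $\mathcal H$. This is the parameter $\alpha_1$ of Bressan et al. (2026). For key maps, $d\le\min_j\mathrm{VC}_{T_j}(\mathcal H)$, with equality when $k=1$.

**Two keys cannot be replaced by one.** Let $T_1,T_2$ be the coordinates on $\mathbb N^2$. Let $\mathcal H$ consist of the indicators of all subsets of a single row or column. Two unrelated points cannot both receive label one, so $d=1$.

Now fix any key map $T$. If it merges two unrelated points, give them equal mass and opposite deterministic labels. Both coordinates are then sufficient, while $I(Y;X\mid T)=\log2$. Otherwise every class of $T$ lies in a row or a column. In an $N\times N$ subgrid, we may assume by symmetry that at least half the points have their class inside their row. Some column contains at least $N/2$ such points, which are shattered and have distinct keys. Hence $\mathrm{VC}_T(\mathcal H)=\infty$.

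**Related inputs cannot be merged.** Let $X$ be uniform on $\{0,\dots,N\}$, with $\eta(x)=x/N$ and keys $\lfloor x/2\rfloor$ and $\lceil x/2\rceil$. Then $\Delta\le1/(2N)$, but the transitive closure has one class. Every constant score loses at least $1/4$ against the best threshold.

## 3 Learning from Random Representatives

### 3.1 Pivoting and Fitting

Given inputs $x_1,\dots,x_n$, scan their positions in uniformly random order. When the scan reaches an unassigned position $j$, set $\pi(i)=j$ for every unassigned $i$ with $x_i\sim x_j$, including $i=j$. We call $x_{\pi(i)}$ the *representative* of $x_i$.

The simplest learner, *pivoted ERM*, computes $\pi$ on the training inputs together with the query. It moves each training example to $(x_{\pi(i)},y_i)$ and keeps it with probability $1/2$. It then runs ERM on the kept examples and evaluates the result at the query's representative.

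More generally, any leave-one-out rule for the class

$$\mathcal F_\pi=\{(h(x_{\pi(1)}),\dots,h(x_{\pi(n)})):h\in\mathcal H\}\tag{3}$$

can predict the query's label from the others. Write $q(x;S)$ for the probability of predicting one from the sample $S$. For i.i.d. examples $Z_1,\dots,Z_m$, let $\bar q$ average $q(\cdot\,;Z_1,\dots,Z_{n-1})$ over $m/2<n\le m$.

**Theorem 3.1 (Learning from overlapping explanations).** *Let $d<\infty$, $0<\delta<1/2$, and $\Lambda=d+\log(1/\delta)$. There is a learner that uses $2m$ labels and returns a deterministic classifier $\hat g$ such that, for every $P$, with probability at least $1-\delta$,*

$$R(\hat g)\le R^*_{\mathcal H}+2\Delta+C\left(\sqrt{\frac{(R^*_{\mathcal H}+\Delta)\Lambda}{m}}+\frac{\Lambda}{m}\right).\tag{4}$$

*For pivoted ERM, $R(\bar q)\le R^*_{\mathcal H}+2\Delta+C\sqrt{\Lambda/m}$ with probability at least $1-\delta$. Sampling one of its predictions takes $O(m^2)$ relation tests and one ERM call. Neither learner needs $\Delta$, $R^*_{\mathcal H}$, or unlabeled data.*

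By (2), $k$ key maps give excess risk at most $\sqrt{2\kappa}+\epsilon$ from $O(\Lambda/\epsilon^2)$ labels, whatever the value of $k$. For one map, (4) lowers the coefficient 3 of Anonymous (2026) and removes the factor $\log m$ from that work's risk-dependent bound. When $\sim$ is equality, (4) is the optimal agnostic bound of Mathiasen et al. (2026), whose leave-one-out rule we use.

The theorem rests on the following symmetry.

**Lemma 3.2 (Reciprocity).** *For all inputs $x_1,\dots,x_n$, the matrix $M_{ij}=\mathbb P(\pi(i)=j)$ is symmetric, and hence doubly stochastic.*

*Proof.* Let $U_t$ be the set of unassigned positions before the $t$-th representative is chosen. Permuting the ranks of the members of $U_t$ leaves the earlier choices unchanged. The next representative is therefore uniform in $U_t$, given those choices. If $x_i\sim x_j$, then

$$M_{ij}=\sum_{t=1}^n\mathbb E\,\frac{\mathbf 1\{i,j\in U_t\}}{\max(1,|U_t|)}=M_{ji}.$$

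Otherwise both entries vanish. □

**Controlling complexity.** Positions with the same representative have equal coordinates throughout $\mathcal F_\pi$. Distinct representatives are unrelated, since the earlier one would otherwise have absorbed the later one. A set of positions shattered by $\mathcal F_\pi$ thus yields an independent set of the same size shattered by $\mathcal H$. Therefore

$$\mathrm{VC}(\mathcal F_\pi)\le d\quad\text{for every order.}\tag{5}$$

**Preserving the comparator.** By Lemma 3.2, each position represents one position on average. A fixed hypothesis is therefore evaluated at each input with its original weight. Only the labels change, and each comes from a related input. This costs the two radii in (1).

### 3.2 Optimality

**Proposition 3.3 (Lower bounds).**

*(a) For every $\mathcal H$ and $\sim$, and all $\epsilon,\delta$ below a universal constant, excess risk $\epsilon$ with confidence $1-\delta$ requires $\Omega((d+\log(1/\delta))/\epsilon^2)$ labels, even when $\Delta=0$. No finite number suffices if $d=\infty$.*

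*(b) For each $c<2$, there are $\gamma>0$ and a pair $(\mathcal H,\sim)$ with $d=1$ such that every learner, at every sample size, has expected risk at least $R^*_{\mathcal H}+c\Delta+\gamma$ on some distribution.*

*(c) Let $\kappa_1,\dots,\kappa_k\ge0$ have sum $\kappa\in(0,\log2]$. Define $a\in(0,1/2]$ by $\mathrm{KL}(\mathrm{Ber}(1/2+a)\|\mathrm{Ber}(1/2))=\kappa$. There are $k$ maps and a class with $d=k$ for which the minimax expected excess risk, subject to $I(Y;X\mid T_j)\le\kappa_j$ for all $j$, is at least $a$ at every sample size.*

In (c), $a=(1-o(1))\sqrt{\kappa/2}$ as $\kappa\to0$. Thus the information discarded by different explanations does add up in the worst case.

### 3.3 Arbitrary Losses and Learners

In this subsection only, labels lie in any standard Borel space, predictions are arbitrary, and the loss takes values in $[0,1]$. The left side of (1) becomes the total variation distance between the conditional label laws. Let $\mathcal P_0$ contain the distributions whose inputs are supported on a finite independent set.

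**Theorem 3.4 (Reduction to unrelated inputs).** *Let $\varphi$ be concave and nondecreasing on $[0,\infty)$. Suppose that a learner given $m$ labeled examples and the input marginal has expected risk at most $\varphi(R^*_{\mathcal H})$ on every distribution in $\mathcal P_0$. For each $\gamma>0$, there is a randomized learner with $m$ labeled examples and $O(m^2/\gamma)$ unlabeled inputs whose expected risk on every $P$ is at most*

$$\varphi(R^*_{\mathcal H}+2\Delta)+\gamma.$$

*Consequently, over randomized learners $\mathcal A$ with $m$ labels and any finite number of unlabeled inputs,*

$$\inf_{\mathcal A}\sup_P\{\mathbb ER(\mathcal A)-R^*_{\mathcal H}-2\Delta\}=\inf_{\mathcal A}\sup_{P\in\mathcal P_0}\{\mathbb ER(\mathcal A)-R^*_{\mathcal H}\}.\tag{6}$$

For multiclass prediction or bounded regression, it therefore suffices to measure the complexity of $\mathcal H$ on independent sets.

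### 3.4 Mean-Square and One-Sided Sufficiency

A bound on the second moment of the radius permits a smaller coefficient, at the cost of a logarithm. The argument also covers explanations that only raise the label probability. Let $\to$ be any relation, and now let $d$ count shattered sets with no arc between distinct members.

**Proposition 3.5 (Mean-square bound).** *Suppose that $r\ge0$ satisfies $\eta(x)-\eta(x')\le r(x)+r(x')$ whenever $x\to x'$, and that $\mathbb E\,r(X)^2\le\rho^2$ for some $\rho>0$. A learner that knows neither $r$ nor $\rho$ has expected risk at most*

$$R^*_{\mathcal H}+\rho+C\log(m+1)\sqrt{d/m}.$$

For $k$ maps, the approximation term is $\sqrt{\kappa/2}$, which matches Proposition 3.3(c) to first order. For label probabilities that are monotone in a partial order, $\rho$ can be arbitrarily small and $d$ is the size of the largest shattered antichain.

## 4 Label Sharing in Metric Spaces

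Continuous explanations, such as embeddings, give a distance between inputs. Equip the input space with a separable pseudometric, and let $\mathcal P_{\rm Lip}$ contain all distributions whose $\eta$ is 1-Lipschitz. The input marginal is arbitrary, and hypotheses need no regularity. Allowing scores as outputs, define

$$\mathfrak M_m=\inf_{\mathcal A}\sup_{P\in\mathcal P_{\rm Lip}}\{\mathbb ER(\mathcal A)-R^*_{\mathcal H}\},$$

where $\mathcal A$ receives only $m$ labeled examples. Let $d(s)$ be the largest size of a shattered set whose pairwise distances exceed $s$. With $\sup\emptyset=0$, put

$$s_m=\sup\{s\in(0,1]:d(s)\ge ms^2\},\qquad s_\infty=\sup\{s\in(0,1]:d(s)=\infty\}.$$

**Theorem 4.1 (Lipschitz label probabilities).** *For every such space, every $\mathcal H$, and every $m\ge1$,*

$$\frac{s_m}{16}\le\mathfrak M_m\le61\,s_m,\qquad\text{and}\qquad\lim_{m\to\infty}\mathfrak M_m=\frac{s_\infty}{2}.$$

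For the discrete metric, this gives the VC rate $\min\{1,\sqrt{\mathrm{VC}(\mathcal H)/m}\}$. For all Borel classifiers on $[0,1]^p$, it gives the nonparametric rate $m^{-1/(p+2)}$ (Yang, 1999).

The theorem also applies when both VC dimension and metric entropy are infinite. In the unit ball of $\ell_2$, let $\mathcal H$ contain the indicators of all Borel sets that lie in some $p$-dimensional affine subspace. A finite set is shattered exactly when it lies in such a subspace. For fixed $p$, this gives $d(s)\asymp s^{-p}$ and $\mathfrak M_m\asymp m^{-1/(p+2)}$.

## 5 Related Work

**Explanations and invariances.** The closest work is Anonymous (2026), whose analysis draws one uniform representative per class. Pivoting does exactly this when $\sim$ is an equivalence relation. Shao et al. (2022) introduced the across-orbit dimension. Their realizable results extend to transformations that do not form a group, and all their settings assume deterministic invariant labels.

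**Learning with neighborhood graphs.** Bressan et al. (2026) use shattered independent sets to study the prediction of neighborhood averages of a realizable concept. Their task also requires a second parameter to be finite, whereas ours is characterized by $d$ alone. Pour & Ben-David (2026) encode similarity through partial concepts. Optimal agnostic rates for partial classes are known (Zou, 2026). The standard model counts an undefined prediction as an error, so those rates do not directly give a comparison with $R^*_{\mathcal H}$ under noise.

**Metric classification.** Bounds for Lipschitz function classes depend on doubling dimension or packing numbers (Gottlieb et al., 2014; Ashlagi et al., 2026). Montasser et al. (2025) project a class onto a fixed cover and compete with relaxed benchmarks. A distribution-preserving random net lets us keep the ordinary benchmark.

**Proof techniques.** The pivot procedure, and its analysis through the uniformity of the next pivot, come from Ailon et al. (2008). Averaging over sample sizes with forward and reverse martingales follows Aden-Ali et al. (2023), Dughmi et al. (2025), and Mathiasen et al. (2026). Thresholding a score on fresh data appears in the last of these and in Anonymous (2026). Proposition 3.5 uses partial concepts obtained by thresholding with a gap, a standard device in scale-sensitive learning (see Alon et al., 2026).

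## 6 Conclusion

The largest shattered independent set determines the label cost of learning from overlapping explanations. Approximate sufficiency adds $2\Delta$ to the risk, however long the chains of related inputs are. We do not know whether the logarithm in Proposition 3.5 can be removed.

## A PROOFS

We use four published results for the upper bounds. For nonempty $\mathcal F\subseteq\{0,1\}^n$ and $y\in\{0,1\}^n$, let $e$ be the Hamming distance from $y$ to $\mathcal F$. A leave-one-out rule predicts each $y_i$ from the other coordinates.

**(F1)** If $\mathrm{VC}(\mathcal F)\le d$ with $d\ge1$, some deterministic rule makes at most $e+120\sqrt{de}+7202d$ mistakes on every $y$ (Mathiasen et al., 2026, Theorem 2).

**(F2)** Keep each other coordinate independently with probability $1/2$, and predict by ERM over $\mathcal F$ with fixed tie-breaking. The expected number of mistakes is at most $e+\mathbb E\max_{f\in\mathcal F}\sum_i\sigma_i(2f_i-1)$, where the $\sigma_i$ are independent uniform signs (ibid., Lemma 2.1 and its proof). The last term is at most $60\sqrt{dn}$ (ibid., equation (4)). By the maximal inequality for finite classes, it is also at most $\sqrt{2n\log|\mathcal F|}$.

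**(F3)** For a class of VC dimension $v\ge1$ with minimum risk $R^*$, a deterministic learner using $m$ labels has risk at most $R^*+C(\sqrt{R^*z}+z)$ with probability $1-\delta$, where $z=(v+\log(48/\delta))/m$ (ibid., Theorem 1).

**(F4)** Let $n\ge2$ and $d\ge1$. Suppose $\mathcal C\subseteq\{0,1,*\}^n$ realizes all binary patterns on no set of $d+1$ coordinates. Then some $\mathcal F\subseteq\{0,1\}^n$ with $\log|\mathcal F|\le Cd\log^2n$ contains a completion of every member of $\mathcal C$ (Alon et al., 2021, Theorem 12).

### A.1 The Comparator and the Leave-One-Out Error

**Lemma A.1 (Moved comparator).** *For every hypothesis $h$, radius $r$, and inputs $x_1,\dots,x_n$,*

$$\mathbb E_\pi\sum_i\ell(h(x_{\pi(i)}),\eta(x_i))\le\sum_ib(x_i),\qquad b(x)=\ell(h(x),\eta(x))+2r(x).$$

*The same holds in the setting of Section 3.3, with conditional expected losses on both sides.*

*Proof.* Put $L_{ij}=\mathbb E[\ell(h(x_j),Y)\mid X=x_i]$. If $M_{ij}>0$, then $x_i\sim x_j$. Since the loss lies in $[0,1]$, condition (1) gives $L_{ij}\le L_{jj}+r(x_i)+r(x_j)$. Multiply by $M_{ij}$, sum, and use that all row and column sums equal one. □

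We always apply the leave-one-out rule to the inputs in their scan order. That order is uniform, so $q(x;S)$ is symmetric in $S$. For $S=(Z_1,\dots,Z_n)$, define

$$V_n=\frac1n\sum_i\ell(q(X_i;S^{-i}),Y_i),\qquad F_n=\frac1n\sum_i\ell(f_i,Y_i),\qquad f_i=\mathbb E_\pi h(X_{\pi(i)}).$$

The numbers $f_i$ depend only on the inputs. The law of the ordered inputs is the same whichever example is held out. Hence $nV_n$ is the expected number of mistakes of the rule on $(Y_1,\dots,Y_n)$. The expected distance from this label vector to $\mathcal F_\pi$ is at most $nF_n$.

Use (5) and $120\sqrt{de}\le\lambda e+3600d/\lambda$. For $0<\lambda\le1$, the two rules satisfy

$$V_n\le(1+\lambda)F_n+\frac{10802\,d}{\lambda n}\ \ \text{for (F1)},\qquad V_n\le F_n+60\sqrt{d/n}\ \ \text{for (F2)}.\tag{7}$$

By exchangeability, $\mathbb EV_{m+1}$ is the expected risk after $m$ examples. Lemma A.1 gives $\mathbb EF_n\le R(h)+2\mathbb Er(X)$. Thus pivoted ERM satisfies

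$$\mathbb ER(q(\cdot\,;Z_1,\dots,Z_m))\le R^*_{\mathcal H}+2\Delta+60\sqrt{d/m}.\tag{8}$$

### A.2 High Probability and Deterministic Output

**Lemma A.2 (Averaging over sample sizes).** *Fix $h$, $r$, and $0<\lambda\le1/6$, and put $B=\mathbb Eb(X)$. Suppose $V_n\le(1+\lambda)F_n+\tau$ for all $m/2<n\le m$, where $\tau\ge0$ is constant. With probability at least $1-\delta$,*

$$R(\bar q)\le(1+C\lambda)B+2\tau+\frac{C\log(3/\delta)}{\lambda m}.$$

*Proof.* If $U\in[0,1]$ has mean $\mu$ and $0<u\le1$, convexity gives

$$\mathbb E\exp(uU)\le\exp(u(1+u)\mu),\qquad\mathbb E\exp(-uU)\le\exp(-u\mu/(1+u)).\tag{9}$$

Bars denote averages over the $K=\lceil m/2\rceil$ values of $n$. Put $\beta=\log(3/\delta)/(\lambda K)$, $q_n=q(\cdot\,;Z_1,\dots,Z_{n-1})$, and $W_n=\ell(q_n(X_n),Y_n)$.

First, $\mathbb E[W_n\mid Z_1,\dots,Z_{n-1}]=R(q_n)$. Iterate the second inequality in (9) and apply Markov's inequality. Except with probability $\delta/3$,

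$$R(\bar q)\le(1+\lambda)(\bar W+\beta).\tag{10}$$

Next, let $\mathcal G_n$ contain the events in $\sigma(Z_1,\dots,Z_m)$ that are invariant under permutations of the first $n$ examples. Symmetry of $q$ gives $\mathbb E[W_n\mid\mathcal G_n]=V_n$. For $n'>n$, both $W_{n'}$ and $V_{n'}$ are $\mathcal G_n$-measurable. Conditioning successively, starting with the smallest $n$, shows that $\mathbb E\exp(\lambda\sum_n(W_n-(1+\lambda)V_n))\le1$. Except with probability $\delta/3$,

$$\bar W\le(1+\lambda)\bar V+\beta.\tag{11}$$

Finally, the summands of $nF_n$ are independent given the inputs. By Lemma A.1, their conditional means sum to at most $\sum_ib(X_i)$. Put $u=\lambda(1+\lambda)$, so that $3u\le4\lambda\le1$. Apply (9) first to the labels and then to the independent variables $b(X_i)/3\in[0,1]$:

$$\mathbb E\exp(\lambda nF_n)\le\mathbb E\exp\Big(u\sum_ib(X_i)\Big)\le\exp(\lambda nB'),\qquad B'=(1+\lambda)(1+4\lambda)B.$$

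Since $K\le n$, Jensen's inequality gives $\mathbb E\exp(\lambda K(F_n-B'))\le1$. By convexity, the same holds with $\bar F$ in place of $F_n$. Except with probability $\delta/3$,

$$\bar F\le B'+\beta.\tag{12}$$

Combine (10), (11), the hypothesis, and (12), using $(1+\lambda)^2\le2$. □

*Proof of Theorem 3.1.* Choose $h$ and $r$ with $B\le R^*_{\mathcal H}+2\Delta+1/m$. For rule (F1), inequality (7) allows $\tau=Cd/(\lambda m)$. Take $\lambda=\min\{1/6,\sqrt{\Lambda/(mB)}\}$, with $\lambda=1/6$ if $B=0$. This choice enters only the analysis. With probability at least $1-\delta/2$,

$$R(\bar q)\le B+C\big(\sqrt{B\Lambda/m}+\Lambda/m\big).\tag{13}$$

The score $\bar q$ averages binary predictions over finitely many orders, so it takes finitely many values. The classifiers $g_t=\mathbf 1\{\bar q\ge t\}$, $t\in[0,2]$, form a finite class of VC dimension one. Its minimum risk is at most $\int_0^1R(g_t)\,dt=R(\bar q)$. Apply (F3) to this class with $m$ fresh labels and failure probability $\delta/2$. Since (13) implies $R(\bar q)\le C(B+\Lambda/m)$, the additional error has the same order as the remainder in (13). This proves (4).

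For pivoted ERM, use the same $\lambda$ with $\tau=60\sqrt{2d/m}$ and $B\le3$. This gives the claim when $\Lambda\le m$, and the claim is trivial otherwise. To sample a prediction, draw $n$, the order, and the kept examples, and call ERM once. □

### A.3 The General Reduction

*Proof of Theorem 3.4.* Form a pool of $n$ inputs from the $m$ training inputs, the query, and unlabeled inputs. For the analysis, attach to every input its label, observed or not. Index the pool by its random scan order. The ordered pool is i.i.d. It is independent of the positions $(I_0,I_1,\dots,I_m)$ of the query and training examples, which form a uniform tuple of distinct indices.

Let $Q$ be the law of $(X_{\pi(i)},Y_i)$ for a uniform index $i$. Then $Q\in\mathcal P_0$, and its input marginal can be computed without labels. Run the given learner on this marginal and the examples $(X_{\pi(I_j)},Y_{I_j})$, $1\le j\le m$. Output its prediction at $X_{\pi(I_0)}$.

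Condition on the ordered pool. If the indices were drawn with replacement, the moved training and test examples would be i.i.d. from $Q$. The two index laws are within $\binom{m+1}{2}/n$ in total variation. The expected loss is therefore at most

$$\mathbb E\,\varphi\Big(\inf_hR_Q(h)\Big)+\binom{m+1}{2}\Big/n.$$

Lemma A.1 gives $\mathbb E\inf_hR_Q(h)\le R^*_{\mathcal H}+2\Delta$. Apply Jensen's inequality and take $n\ge\binom{m+1}{2}/\gamma$.

A learner that knows the marginal can simulate unlabeled inputs. Taking $\varphi(u)=u+v$, with $v$ above the right side of (6), proves that the left side is no larger. Conversely, every distribution in $\mathcal P_0$ has $\Delta=0$, as witnessed by the radius that is zero on its support and one elsewhere. □

### A.4 The Mean-Square Bound

*Proof of Proposition 3.5.* Put the $n=m+1$ training and query inputs in random order. Let $\mathcal C$ contain each restriction of a hypothesis $h$ to a set $U$ of positions such that no $i,j\in U$ satisfy $x_i\to x_j$, $h(x_i)=1$, and $h(x_j)=0$. Any two positions in a shattered set receive both patterns $(1,0)$ and $(0,1)$. Their inputs are therefore distinct and have no arc in either direction. Hence (F4) applies. The learner runs (F2) on the resulting class $\mathcal F$.

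Fix $h\in\mathcal H$ and draw $t$ uniformly from $[1/2-\rho,1/2+\rho]$. Define

$$U_t=\{i:h(x_i)=1,\ \eta(x_i)-r(x_i)>t\}\cup\{i:h(x_i)=0,\ \eta(x_i)+r(x_i)<t\}.$$

An arc from the first set to the second would violate the assumption. So some $f^t\in\mathcal F$, chosen without the labels, agrees with $h$ on $U_t$.

Fix $i$ and put $a=|\eta(x_i)-1/2|$. Replacing $h(x_i)$ by $f^t_i$ can increase the conditional risk only if $h(x_i)$ is the Bayes label and $i\notin U_t$. The increase is then at most $2a$, and this event has probability at most $(\rho+r(x_i)-a)_+/(2\rho)$ over $t$. The expected increase is at most

$$\frac{a(\rho+r(x_i)-a)_+}{\rho}\le\frac{(\rho+r(x_i))^2}{4\rho}\le\frac{\rho^2+r(x_i)^2}{2\rho}.$$

Averaging over inputs and labels gives $\mathbb Ee/n\le R(h)+\rho$. Exchangeability, (F2), and the size bound in (F4) finish the proof. □

### A.5 Lower Bounds

**Lemma A.3 (Unseen inputs).** *Fix a finitely supported marginal whose atoms have mass at most $1/N$. Draw the values $\eta(x)$ independently, each with mean $1/2$. Averaged over this draw, every learner with $m$ examples has expected risk at least $1/2-m/(2N)$.*

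*Proof.* With probability at least $1-m/N$, the query is absent from the sample. Its label is then a fair coin independent of the prediction. □

*Proof of Proposition 3.3.* (a) Every distribution on a finite shattered independent set has $\Delta=0$, and $\mathcal H$ restricts to the full binary class on that set. For $d$ points, learning this class agnostically requires $\Omega((d+\log(1/\delta))/\epsilon^2)$ labels (Anthony & Bartlett, 1999, Theorem 5.2). If $d=\infty$, use arbitrarily large sets.

(b) Relate all points of $\mathbb N$, and let $\mathcal H$ contain all classifiers, so that $d=1$. Use the uniform marginal on $[N]$. Choose $p\in(0,1/2)$ so that $\theta=1/(2(1-p))$ satisfies $c\theta<1$. Independently set $\eta(x)=0$ with probability $p$, and $\eta(x)=\theta$ otherwise. These values have mean $1/2$, and $R^*_{\mathcal H}$ averages to $(1-p)(1-\theta)=1/2-p$. The function $\theta\,\mathbf 1\{\eta=0\}$ is a radius on the support, so $\Delta$ averages to at most $p\theta$. By Lemma A.3, the average of $\mathbb ER-R^*_{\mathcal H}-c\Delta$ is at least $p(1-c\theta)-m/(2N)$. Take $\gamma=p(1-c\theta)/2$ and $N$ large.

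(c) On $[k]\times\mathbb N$, let $T_j$ give one key to the block $\{j\}\times\mathbb N$ and a separate key to every other point. Let $\mathcal H$ contain all classifiers. Two points are related exactly when they share a block, so $d=k$. Spread mass $\kappa_j/\kappa$ uniformly on $\{j\}\times[N]$, and draw $\eta(x)=1/2\pm a$ with independent uniform signs.

Only block $j$ contributes to $I(Y;X\mid T_j)$. The average divergence to the block mean is at most the average divergence to $\mathrm{Ber}(1/2)$, which equals $\kappa$. Thus $I(Y;X\mid T_j)\le\kappa_j$ for every draw. Since $R^*_{\mathcal H}=1/2-a$, Lemma A.3 gives the claim as $N\to\infty$. □

### A.6 Lipschitz Label Probabilities

*Proof of Theorem 4.1.* For $s\in(0,1]$, relate inputs at distance at most $s$. The constant $s/2$ is a radius, and the dimension is $d(s)$. If $s>s_m$, then $d(s)<ms^2$, so (8) gives $\mathfrak M_m\le61s$. Let $s$ decrease to $s_m$. The case $s_m=1$ is trivial.

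For the lower bound, take $s\in(0,1]$ with $d(s)\ge ms^2$. Choose $N=\lceil ms^2\rceil$ shattered points with pairwise distances above $s$. Give them equal mass and label probabilities $1/2\pm a$, where $a=s/8$. Every choice of signs is 1-Lipschitz on these points. It extends to the whole space by McShane's formula and truncation to $[0,1]$. The class $\mathcal H$ contains a Bayes rule for each choice.

Changing one sign changes the law of the sample by Kullback–Leibler divergence at most

$$\frac mN\,\chi^2\big(\mathrm{Ber}(\tfrac12+a)\,\|\,\mathrm{Ber}(\tfrac12-a)\big)=\frac mN\cdot\frac{16a^2}{1-4a^2}\le\frac4{15}.$$

By Pinsker's inequality, the total variation distance is below $1/2$. Under uniform signs, every learner therefore misses the Bayes label at each point with probability at least $1/4$. Each miss costs $2a$ in conditional risk, so $\mathfrak M_m\ge a/2=s/16$. Take the supremum over $s$.

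For the limit, suppose $s\le1$ and $d(s)=\infty$. The same construction is 1-Lipschitz with $a=s/2$ and arbitrarily large $N$. Lemma A.3 gives $\mathfrak M_m\ge s/2$ for every $m$, and hence $\mathfrak M_m\ge s_\infty/2$. If $s_\infty<s\le1$, then $d(s)$ is finite, and Proposition 3.5 with $r\equiv\rho=s/2$ gives $\limsup_m\mathfrak M_m\le s/2$. Let $s$ decrease to $s_\infty$. If $s_\infty=1$, the constant score $1/2$ has excess risk at most $1/2$. □
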